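# Exact LMI Characterization of $(T_e,\gamma,\delta)$-Similarity for Control-Affine Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give necessary and sufficient convex conditions for the $(T_e,\gamma,\delta)$-similarity of two non-deterministic nonlinear systems. The systems are locally Lipschitz in the state, affine in the driving input, and of at most quadratic growth in the other inputs. They need not be stable or of equal order. For prescribed constants, similarity with a causal driving input is equivalent to the feasibility of a family of pointwise Linear Matrix Inequalities (LMIs) in one scalar function. The family is indexed by a compact set, a tolerance and a small parameter, and polynomial solutions suffice. If the systems are affine in all inputs, an extended family characterizes similarity with no causality requirement. Under a local storage hypothesis, a single LMI certifies the exact inequality while the state stays in a given ball, and this LMI is feasible whenever causal similarity holds with a margin. Examples show that the differential LMI of Bajaj, Madabushi, Tucker and Gupta is neither necessary nor, as stated, sufficient.

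## I. Introduction

Simulation relations express that one system can reproduce the behavior of another, either exactly [3] or up to a uniform output error [4]. Pirastehzad, van der Schaft and Besselink [2] measured the error in $\mathcal L_2$ instead. For stable linear systems, they proved that the resulting $(\gamma,\delta)$-similarity is equivalent to an LMI.

Bajaj, Madabushi, Tucker and Gupta [1] extended the notion to nonlinear systems. Their main theorem offers a sufficient LMI based on robust control contraction metrics [5]. It assumes a driving input of feedback form and a cut-locus condition, and the LMI forces the first system to be non-expanding in some metric. In contraction-based tracking, the cut-locus condition is known to be removable [6], but removing it does not make the LMI necessary.

The underlying difficulty is that of nonlinear $H_\infty$ state feedback. Soravia [7], [8] characterized that problem exactly by viscosity supersolutions of the Isaacs equation. This condition is not convex, even without disturbances; see [9] for a recent discussion. Convex conditions based on state-dependent matrices [10] or contraction metrics [5] are only sufficient. We are not aware of an earlier condition for nonlinear similarity that is both convex and exact.

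This paper supplies one for systems that are affine in the driving input and satisfy the regularity and growth conditions of Assumption 2.1.

1. An LMI in one scalar function implies, and is implied by, a relaxed causal similarity inequality on nested compact sets, with explicit losses (Theorem 2.4).
2. The whole family of these LMIs is feasible if and only if the systems are causally similar, with no loss in any constant (Theorem 3.3).
3. If the initial-state term is a storage function on one of its sublevel sets, one LMI certifies the exact inequality on a ball. It is feasible under causal similarity with a margin (Theorem 3.5).
4. For systems affine in all inputs, an extended family characterizes similarity without any feedback or causality assumption (Theorem 4.1).

Several ingredients are borrowed. The substitution $\varphi=e^{-V/\nu}$ is the Hopf–Cole transformation, used in stochastic control by Fleming [12] and Kappen [13]. The closest work is that of Leong, Horowitz and Burdick [14], who combine it with sum-of-squares programming for problems without an adversary. Related convexifications use densities [11] and, for finite games, exponential weights [15]. Lemma 2.2 is a version of Soravia's necessity argument. The use of inf-convolutions follows [16], [17], and logarithmic penalties appear in [18]. Section IV adapts the prophecy variables of [19]. The contribution here is the proof that the resulting linear inequality loses nothing for the deterministic game, including infinite horizons, unbounded inputs and discontinuous value functions.

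Section II introduces the LMI and proves the two-sided estimate. Section III derives the exact conditions, and Section IV removes causality. Section V gives examples, and Section VI concludes.

*Notation.* We write $|\cdot|$ for the Euclidean or Frobenius norm, $\operatorname{col}$ for stacking, $\rightharpoonup$ for weak convergence in $\mathcal L_2$, and $\langle w\rangle:=1+|w|^2$. Input signals are locally square integrable. A map $w\mapsto v$ is *causal* if, for every $t$, inputs that agree almost everywhere on $[0,t]$ have images that do so too.

## II. $(T_e,\gamma,\delta)$-Similarity and Its Relaxation

### A. System Model and Definitions

Consider
$$
\Sigma_1:\begin{cases}\dot x_1=f_1(x_1,u_1,d_1),\\ y_1=g_1(x_1),\end{cases}\qquad
\Sigma_2:\begin{cases}\dot x_2=f_2(x_2,u_2,d_2)+E_d(x_2)u_d,\\ y_2=g_2(x_2),\end{cases}
$$
with inputs $u_i$, disturbances $d_i$ and driving input $u_d$. Put $x=\operatorname{col}(x_1,x_2)\in\mathbb R^n$, $w=\operatorname{col}(u_1,u_2,d_1,d_2)$ and $v=u_d$. The composite system is
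$$
\dot x=F(x,w)+E(x)v,\qquad h(x)=g_1(x_1)-g_2(x_2).\tag{1}
$$

**Assumption 2.1.** $F$ is continuous. For every compact set of states there is $L\ge1$ such that, on this set:

- $F(\cdot,w)$ is bounded by $L\langle w\rangle$ and is $L\langle w\rangle$-Lipschitz, for every $w$;
- $E$ and $|h|^2$ are bounded by $L$ and are $L$-Lipschitz.

This assumption is in force throughout. It covers all input-affine systems with locally Lipschitz coefficients. The proofs use only (1) and Assumption 2.1, so they remain valid when states are appended.

Fix positive constants $\gamma,\delta,\mu,\eta$ and a continuous function $b:\mathbb R^n\to[0,\infty)$. Define the symmetric matrix $Q$ and the supply rate $s$ by
$$
w^\top Qw=\gamma|u_1-u_2|^2+\delta|\operatorname{col}(u_1,u_2)|^2+\mu|\operatorname{col}(d_1,d_2)|^2,
$$
$$
s(x,w,v)=w^\top Qw-|h(x)|^2-\eta|v|^2 .
$$

**Definition 1.** Let $T_e\in(0,\infty]$. System $\Sigma_2$ is *$(T_e,\gamma,\delta)$-similar* to $\Sigma_1$ with data $(\mu,\eta,b)$ if, for every initial state $x_0$ and every $w$ on $[0,T_e)$, some $v$ satisfies
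$$
b(x_0)+\int_0^Ts(x,w,v)\,dt\ge0\tag{2}
$$
for all $T<T_e$ such that the solution exists on $[0,T]$. The similarity is *causal* if, for each $x_0$, the map $w\mapsto v$ can be chosen causal.

The notion of [1] asks that such constants and $b$ exist, with $b$ vanishing where $x_1=x_2$. Our characterizations hold for each choice of data, so they cover that notion.

We also need a localized and relaxed property. For $|\varepsilon|\le\eta/2$, let
$$
s_\varepsilon:=s+\varepsilon\left(\langle w\rangle+|v|^2\right).
$$

**Definition 2.** Let $\Omega$ be open. Property $\mathsf S(\Omega,\varepsilon,b)$ holds if, for every $x_0\in\Omega$, there is a causal map $w\mapsto v$ such that $b(x_0)+\int_0^Ts_\varepsilon\,dt\ge0$ whenever $x([0,T])\subset\Omega$.

### B. A Refresher on the Differential LMI

Let $A$, $B$ be the Jacobians of the vector field (1) in $x$ and $w$, and let $C=\partial h/\partial x$. After a Schur complement, the condition of [1, Section II-C] asks for a uniformly bounded metric $W(x)$ and a matrix $Y(x)$ with
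$$
\dot W-AW-WA^\top-EY-Y^\top E^\top\succeq WC^\top CW+\eta Y^\top Y+BQ^{-1}B^\top .\tag{3}
$$
Only derivatives of $h$ appear, so (3) cannot detect an offset between the outputs. It also constrains directions of motion that do not affect the output error. Section V turns these observations into counterexamples.

### C. An LMI in One Scalar Unknown

For $\nu>0$, define the linear operator
$$
\mathcal D_{\varepsilon,\nu}\varphi:=\nu\nabla\varphi^\top F(x,w)+\frac{\nu^2\operatorname{tr}(E^\top\nabla^2\varphi\,E)}{4(\eta-\varepsilon)}+\left(w^\top Qw+\varepsilon\langle w\rangle-|h|^2\right)\varphi .
$$
For a compact set $X$, problem $\mathsf{LMI}(X,\varepsilon,b,\nu)$ is to find $\varphi\in C^2(\mathbb R^n)$ with
$$
\mathcal D_{\varepsilon,\nu}\varphi\ge0,\qquad e^{-b/\nu}\le\varphi\le1\qquad\text{for all }x\in X\text{ and all }w.\tag{4}
$$
If $F=f(x)+B(x)w$, the variable $w$ can be eliminated, and the first inequality becomes
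$$
\begin{bmatrix}
\nu\nabla\varphi^\top f+\dfrac{\nu^2\operatorname{tr}(E^\top\nabla^2\varphi\,E)}{4(\eta-\varepsilon)}+(\varepsilon-|h|^2)\varphi&\ \dfrac\nu2\nabla\varphi^\top B\\[2mm]
\dfrac\nu2B^\top\nabla\varphi&\ (Q+\varepsilon I)\varphi
\end{bmatrix}\succeq0 .\tag{5}
$$

The link with similarity is the Hamiltonian
$$
\begin{aligned}
H_\varepsilon(x,w,p)&:=\min_v\left\{p^\top(F+Ev)-s_\varepsilon\right\}\\
&=p^\top F-\frac{|E^\top p|^2}{4(\eta-\varepsilon)}+|h|^2-w^\top Qw-\varepsilon\langle w\rangle .
\end{aligned}\tag{6}
$$
The minimum is attained at $v=-E^\top p/(2(\eta-\varepsilon))$. For $\sigma\ge0$,
$$
H_{\varepsilon+\sigma}\le H_\varepsilon-\sigma\langle w\rangle .\tag{7}
$$
If $\varphi=e^{-V/\nu}$, differentiation gives
$$
\mathcal D_{\varepsilon,\nu}\varphi=-\varphi\left[H_\varepsilon(x,w,\nabla V)+\frac{\nu\operatorname{tr}(E^\top\nabla^2V\,E)}{4(\eta-\varepsilon)}\right].\tag{8}
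$$
Two obstacles remain. Similarity need not provide a smooth $V$, and (4) does not bound the second-order term in (8). We first extract a nonsmooth $V$.

**Lemma 2.2.** *Suppose $\mathsf S(\Omega,\varepsilon,b)$ holds. Then there is a lower semicontinuous $V$ on $\Omega$, with $0\le V\le b$, that has the following property. If $\chi\in C^1$ and $V-\chi$ has a local minimum at $\xi\in\Omega$, then $H_\varepsilon(\xi,w,\nabla\chi(\xi))\le0$ for all $w$.*

*Proof.* Call $r\ge0$ a *credit* at $x_0$ if the requirement of Definition 2 can be met at $x_0$ with $r$ in place of $b(x_0)$. Let $V$ be the lower semicontinuous envelope of the infimum of the credits. Then $0\le V\le b$.

Let $\xi$ minimize $V-\chi$ on a closed ball in $\Omega$ centered at $\xi$, and fix a constant input $w$. Choose $\xi^k\to\xi$ and credits $r^k$ at $\xi^k$ with $r^k\to V(\xi)$. Let $v^k,x^k$ be the corresponding responses to $w$.

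While $x^k$ is in the ball and $t\le1$, the credit inequality bounds $\int_0^t|v^k|^2$ uniformly in $k$. Hence $|x^k(t)-\xi^k|\le K\sqrt t$, with $K$ independent of $k$ and $t$. So for small $t$ and large $k$, the trajectory stays in the ball on $[0,t]$.

Apply the same causal map to inputs that equal $w$ on $[0,t]$ and are arbitrary afterwards. This shows that $r^k+\int_0^ts_\varepsilon$ is a credit at $x^k(t)$. Therefore
$$
\chi(x^k(t))-\chi(\xi)\le V(x^k(t))-V(\xi)\le r^k-V(\xi)+\int_0^ts_\varepsilon .
$$
By (6),
$$
\int_0^tH_\varepsilon(x^k,w,\nabla\chi(x^k))\le\chi(x^k(t))-\chi(\xi^k)-\int_0^ts_\varepsilon\le r^k-V(\xi)+\chi(\xi)-\chi(\xi^k).
$$
The right side tends to zero. If $H_\varepsilon(\xi,w,\nabla\chi(\xi))$ were positive, then for a small fixed $t$ the left side would stay above a positive constant for all large $k$. ∎

Both obstacles are handled by one penalty function. Let $X,X'$ be compact with $X\subset\operatorname{int}X'$. Let $\Delta$ be the distance from $X$ to the complement of $X'$, let $L$ be the constant of Assumption 2.1 on $X'$, and let $\beta=1+\max_{X'}b$. Take
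$$
|\varepsilon|\le\eta/4,\qquad0<\sigma\le\sigma_0:=\min\{1,\eta/16\},\tag{9}
$$
and set
$$
a=\frac\sigma{4L},\qquad\theta=\min\{a,\Delta\}\,e^{-\beta/(2a)},\qquad\psi(z)=a\log\left(1+\frac{|z|^2}{\theta^2}\right).
$$
We have $\nabla\psi(z)=2az/(\theta^2+|z|^2)$. With $\kappa:=2a/\theta^2\ge1$, it follows that
$$
|z|\,|\nabla\psi(z)|\le2a,\qquad|\nabla\psi|\le\kappa,\qquad-\kappa I\preceq\nabla^2\psi\preceq\kappa I .\tag{10}
$$
The first bound does not depend on $\theta$, which is the reason for using a logarithm.

**Lemma 2.3.** *Let $x\in X$, $\xi\in X'$ and $\psi(x-\xi)\le\beta$. Then $\xi\in\operatorname{int}X'$, and $p=\nabla\psi(x-\xi)$ satisfies $H_{\varepsilon+\sigma}(x,w,p)\le H_\varepsilon(\xi,w,p)$ for all $w$.*

*Proof.* The choice of $\theta$ gives $|x-\xi|<\min\{a,\Delta\}$, so $\xi$ is interior. By (10), replacing $\xi$ with $x$ changes the expression minimized in (6) by at most
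$$
2aL\langle w\rangle+2aL|v|+aL\le\sigma\left(\langle w\rangle+|v|^2\right)=s_{\varepsilon+\sigma}-s_\varepsilon .
$$
Minimizing over $v$ gives the claim. ∎

**Theorem 2.4.** *Let $X\subset\operatorname{int}X'$, with both sets compact. There is $c>0$, depending only on $n,\eta,L,\beta,\Delta$ and $\operatorname{diam}X$, such that the following hold for all $\varepsilon,\sigma$ satisfying (9) and all $0<\nu\le e^{-c/\sigma}$.*

1. *If $\mathsf{LMI}(X',\varepsilon,b,\nu)$ is feasible, then $\mathsf S(\operatorname{int}X,\varepsilon+3\sigma,b)$ holds. It is achieved by an event-triggered state feedback.*
2. *If $\mathsf S(\Omega,\varepsilon,b)$ holds for an open $\Omega\supset X'$, then $\mathsf{LMI}(X,\varepsilon+4\sigma,b+\sigma,\nu)$ has a polynomial solution $\varphi$. The two bounds on $\varphi$ are strict, and $\mathcal D_{\varepsilon+4\sigma,\nu}\varphi/\langle w\rangle$ is bounded below by a positive constant.*

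*Proof.* Below, $C_0$ denotes constants with the same dependence as $c$. By (6), there is $\Gamma$ with $1\le\Gamma\le C_0\kappa^2$ such that
$$
|H_{\varepsilon'}(x,w,p)-H_{\varepsilon'}(x',w,p')|\le\Gamma\langle w\rangle\left(|x-x'|+|p-p'|\right)\tag{11}
$$
for $x,x'\in X'$, $|p|,|p'|\le3\kappa$ and $|\varepsilon'|\le\eta/2$. Put
$$
\zeta=\frac{\sigma}{\Gamma(2+\kappa)},\qquad\Lambda=\kappa L+L+\frac\eta2+1 .
$$
Choose a $\zeta^2/(4\kappa)$-net of $X$ with $J\le(1+8\kappa\operatorname{diam}X/\zeta^2)^n$ points. We require
$$
\frac{\nu\kappa L^2}{2\eta}\le\sigma,\qquad\nu\log\frac{2J\Lambda}\sigma\le\frac{\zeta^2}2 .\tag{12}
$$
Each of $\kappa,\Lambda,J,1/\zeta,1/\sigma$ is at most $e^{C_0/\sigma}$. Hence (12) holds for $\nu\le e^{-c/\sigma}$ with a suitable $c$.

For a lower semicontinuous $V$ on $X'$ with $0\le V\le b$, write
$$
V_\xi(x)=V(\xi)+\psi(x-\xi),\qquad\hat V(x)=\min_{\xi\in X'}V_\xi(x).
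$$
These functions are $\kappa$-Lipschitz, and $0\le\hat V\le b$ on $X$.

*Part 1.* Take $V=-\nu\log\varphi$. Let $x\in X$, and let $\xi$ attain $\hat V(x)$. Then $\psi(x-\xi)\le b(x)$, so $\xi$ is interior by Lemma 2.3. The optimality conditions give
$$
\nabla V(\xi)=p:=\nabla\psi(x-\xi),\qquad\nabla^2V(\xi)\succeq-\kappa I .
$$
By (4), (8) and (12), $H_\varepsilon(\xi,w,p)\le\sigma$. Lemma 2.3 and (7) then give $H_{\varepsilon+3\sigma}(x,w,p)\le-\sigma\langle w\rangle$. By (10) and (11),
$$
H_{\varepsilon+3\sigma}\bigl(x',w,\nabla\psi(x'-\xi)\bigr)\le0\qquad\text{for }x'\in X,\ |x'-x|\le\zeta .\tag{13}
$$

Fix a minimizer for each point of $X$. Starting from $t_0=0$, let $\xi_i$ be the minimizer assigned to $x(t_i)$, and apply
$$
v=-\frac{E(x)^\top\nabla\psi(x-\xi_i)}{2(\eta-\varepsilon-3\sigma)}
$$
until the first time $t_{i+1}$ at which $|x-x(t_i)|=\zeta$. Set $v=0$ once the state leaves $\operatorname{int}X$.

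Each of these feedbacks is Lipschitz on $X$. Before the exit, $|\dot x|$ is bounded by a constant times $\langle w\rangle$, so the $t_i$ do not accumulate. We therefore obtain a causal map.

On $[t_i,t_{i+1}]$ and before the exit, (13) gives $\frac d{dt}V_{\xi_i}(x)\le s_{\varepsilon+3\sigma}$. Thus
$$
\hat V(x(t))\le V_{\xi_i}(x(t))\le\hat V(x(t_i))+\int_{t_i}^ts_{\varepsilon+3\sigma}.
$$
Summing over the intervals and using $0\le\hat V\le b$ proves Part 1.

*Part 2.* Take $V$ from Lemma 2.2. Write $\varphi_\xi=e^{-V_\xi/\nu}$ and $\mathcal D=\mathcal D_{\varepsilon+4\sigma,\nu}$. For all $x\in X$ and $\xi\in X'$, relations (6), (8), (10) and (12) give
$$
\mathcal D\varphi_\xi\ge-\Lambda\langle w\rangle\varphi_\xi .\tag{14}
$$
We claim that near-minimizers satisfy more:
$$
V_\xi(x)\le\hat V(x)+\zeta^2\quad\Longrightarrow\quad\mathcal D\varphi_\xi\ge\sigma\langle w\rangle\varphi_\xi\ \text{ at }x.\tag{15}
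$$

To prove this, let $\xi'$ minimize $z\mapsto V_z(x)+|z-\xi|^2$ over $X'$. Comparison with $z=\xi$ gives $|\xi'-\xi|\le\zeta$ and $\psi(x-\xi')\le b(x)+\zeta^2\le\beta$. Hence $\xi'$ is interior.

Put $p'=\nabla\psi(x-\xi')$. Lemma 2.2, with $\chi(z)=-\psi(x-z)-|z-\xi|^2$, yields
$$
H_\varepsilon\bigl(\xi',w,p'-2(\xi'-\xi)\bigr)\le0 .
$$
By (11) and Lemma 2.3, $H_{\varepsilon+\sigma}(x,w,p')\le2\Gamma\zeta\langle w\rangle$. Since $|p'-\nabla V_\xi(x)|\le\kappa\zeta$, a second use of (11) gives
$$
H_{\varepsilon+\sigma}(x,w,\nabla V_\xi(x))\le\Gamma(2+\kappa)\zeta\langle w\rangle=\sigma\langle w\rangle .
$$
By (7), $H_{\varepsilon+4\sigma}(x,w,\nabla V_\xi(x))\le-2\sigma\langle w\rangle$. Now (8) and (12) prove (15).

Choose a minimizer $\xi_j$ for each point of the net, and define
$$
\varphi=\frac1{2J}\sum_{j=1}^J\varphi_{\xi_j}.
$$
Fix $x\in X$. By the Lipschitz bounds, some index $i$ satisfies $V_{\xi_i}(x)\le\hat V(x)+\zeta^2/2$. Every index $j$ to which (15) does not apply satisfies $\varphi_{\xi_j}(x)\le e^{-\zeta^2/(2\nu)}\varphi_{\xi_i}(x)$. Linearity, (14), (15) and (12) therefore give
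$$
2J\,\mathcal D\varphi\ge\left(\sigma-J\Lambda e^{-\zeta^2/(2\nu)}\right)\langle w\rangle\varphi_{\xi_i}\ge\frac\sigma2e^{-\beta/\nu}\langle w\rangle .
$$
Moreover, $\varphi\le1/2$ and
$$
-\nu\log\varphi\le V_{\xi_i}+\nu\log(2J)\le b+\zeta^2<b+\sigma .
$$
The coefficients of $\mathcal D/\langle w\rangle$ are bounded for $x\in X$, uniformly in $w$. Any sufficiently close polynomial approximation of $\varphi$ in the $C^2$ norm is therefore a solution with the stated strictness. ∎

Part 2 explains the convexity. A minimum of local storage functions is replaced by a sum of exponentials. Terms that violate the inequality at a point are exponentially small there.

## III. Necessary and Sufficient Conditions

We now remove the losses in Theorem 2.4. Two compactness lemmas are needed, and both use that (1) is affine in $v$.

**Lemma 3.1.** *Let $x$ solve (1) on $[0,T]$ for $(x_0,w,v)$. Suppose $x_0^k\to x_0$ and $v^k\rightharpoonup v$. Suppose also that either $w^k=w$, or $F$ is affine in $w$ and $w^k\rightharpoonup w$. Then the corresponding solutions $x^k$ exist on $[0,T]$ for large $k$ and converge uniformly to $x$.*

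*Proof.* The functions
$$
e^k(t)=\int_0^t\left[F(x,w^k)-F(x,w)+E(x)(v^k-v)\right]
$$
are equicontinuous and tend to zero pointwise, hence uniformly. As long as $|x^k-x|\le1$,
$$
|x^k(t)-x(t)|\le|x^k_0-x_0|+\sup|e^k|+L\int_0^t\left(\langle w^k\rangle+|v^k|\right)|x^k-x| .
$$
The factor in parentheses is bounded in $\mathcal L_1[0,T]$, so Gronwall's inequality gives the claim. ∎

**Lemma 3.2.** *Fix $x_0$. Let $\varepsilon_k\downarrow0$, $R_k\to\infty$ and $T_k\uparrow T_e$, with $T_k<T_e$. Suppose that for every $w$ and $k$ there is $v^k$ with*
$$
b(x_0)+\varepsilon_k+\int_0^Ts_{\varepsilon_k}(x^k,w,v^k)\,dt\ge0\tag{16}
$$
*whenever $T\le T_k$ and $|x^k|<R_k$ on $[0,T]$. Then for every $w$ some $v$ meets the requirement of Definition 1. If all the maps $w\mapsto v^k$ are causal, then $w\mapsto v$ can be chosen causal.*

*Proof.* Set $v^k=0$ from the first time at which $t=T_k$ or $|x^k|\ge R_k$. This preserves causality. By (16), the sequence $v^k$ is then bounded in $\mathcal L_2[0,T]$ for each $T<T_e$.

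Fix a nonprincipal ultrafilter on $\mathbb N$, the same for all $w$. Let $v$ be the weak limit of $v^k$ along it on each $[0,T]$. Such limits commute with restriction to subintervals. Hence $v$ is well defined and inherits causality.

Suppose the solution for $(w,v)$ exists on $[0,T]$, with $T<T_e$. A subsequence of $v^k$ converges weakly to $v$ there. By Lemma 3.1, the corresponding states converge uniformly, so (16) applies for large $k$. Weak lower semicontinuity of $\int_0^T|v|^2$ gives (2). ∎

If $T_e=\infty$, put $\mathcal X=\mathbb R^n$. If $T_e<\infty$, append a clock $\dot\tau=1$ to (1) and put $\mathcal X=(0,T_e)\times\mathbb R^n$. The functions $b$ and $h$ do not depend on appended states.

**Theorem 3.3.** *Under Assumption 2.1, the following are equivalent.*

- *(a) $\Sigma_2$ is causally $(T_e,\gamma,\delta)$-similar to $\Sigma_1$ with data $(\mu,\eta,b)$.*
- *(b) For every compact $X\subset\mathcal X$ there is $c>0$ such that $\mathsf{LMI}(X,\varepsilon,b+\varepsilon,\nu)$ has a polynomial solution whenever $0<\varepsilon\le\sigma_0$ and $0<\nu\le e^{-c/\varepsilon}$.*
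- *(c) For every compact $X\subset\mathcal X$ and every $0<\varepsilon\le\sigma_0$, problem $\mathsf{LMI}(X,\varepsilon,b+\varepsilon,\nu)$ is feasible for arbitrarily small $\nu>0$.*

*Proof.* Statement (a) gives $\mathsf S(\mathcal X,0,b)$, because starting the clock at a positive value only shortens the horizon. Part 2 of Theorem 2.4, at level zero and with $\sigma=\varepsilon/4$, then gives (b). Statement (c) is immediate from (b).

Assume (c). Part 1 of Theorem 2.4, with $\sigma=\varepsilon$, gives $\mathsf S(\operatorname{int}X,4\varepsilon,b+\varepsilon)$ for every compact $X\subset\mathcal X$ and every $0<\varepsilon\le\sigma_0$.

If $T_e=\infty$, take balls of radii $R_k\to\infty$. If $T_e<\infty$, take their products with $[\tau_k/2,\,T_e-\tau_k/2]$, where $\tau_k\downarrow0$; start the clock at $\tau_k$ and put $T_k=T_e-2\tau_k$. In both cases, letting $\varepsilon\downarrow0$ and applying Lemma 3.2 gives (a). ∎

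A state feedback with well-defined solutions is causal. So, within our class of systems, whenever the similarity sought in [1] is achieved by feedback, (b) holds with the same constants. No cut-locus or incremental stability condition is involved. Conversely, one infeasible problem with $\nu$ below the threshold supplied by Theorem 2.4 disproves causal similarity with those data.

**Remark 3.4.** Suppose $F=f+Bw$ and that $f,B,E,h$ are polynomial. Let $X=\{x:p_i(x)\ge0\}$ for finitely many polynomials, one of which is $R^2-|x|^2$. Then each problem in (b) reduces to a hierarchy of finite semidefinite programs, as follows.

Replace the lower bound on $\varphi$ by a fixed polynomial lying between $e^{-(b+\varepsilon)/\nu}$ and $e^{-(b+\varepsilon/4)/\nu}$ on $X$. The solution constructed above still satisfies every constraint strictly, including (5). By Scherer and Hol [20], a symmetric polynomial matrix that is positive definite on such an $X$ equals $S_0+\sum_ip_iS_i$, with sum-of-squares matrices $S_i$. Under (a), the hierarchy is therefore feasible at a finite degree.

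A single problem in (b) leaves an error that grows with time. The next result removes it when $b$ is already a storage function where it is small. This hypothesis holds, for instance, for a $C^1$ input-affine system with $f(0)=0$ and $h(0)=0$, if $b=x^\top Px$ and $P\succ0$ solves the strict Riccati inequality of the linearization.

**Theorem 3.5.** *Let $T_e=\infty$ and $b\in C^2$. Suppose there is $\rho>0$ such that $H_0(x,w,\nabla b(x))\le0$ for all $w$ whenever $b(x)\le\rho$. Fix $\lambda\in(0,1)$ and $R>0$, and put*
$$
m=\lambda\rho/2,\qquad\tilde b=(1-\lambda)b+m,\qquad X'=\{|x|\le R+1,\ b\ge m/2\}.
$$
*There is $c>0$ with the following properties.*

1. *If $\mathsf{LMI}(X',-3\sigma,\tilde b,\nu)$ is feasible for one pair with $0<\sigma\le\sigma_0$ and $0<\nu\le e^{-c/\sigma}$, then a causal driving input achieves (2) for as long as $|x|<R$.*
2. *Suppose that for each $x_0$ a causal driving input achieves*
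$$
(1-\lambda)b(x_0)+\int_0^T\left[s-\lambda\left(b(x)+|w|^2+|v|^2\right)\right]dt\ge0\tag{17}
$$
*throughout the interval of existence. Then that LMI has a polynomial solution for all sufficiently small $\sigma>0$ and all $0<\nu\le e^{-c/\sigma}$.*

*Proof.* Let $X=\{|x|\le R,\ b\ge m\}$ and $X''=\{|x|\le R+2,\ b\ge m/3\}$. Take $c$ large enough for Theorem 2.4 on both pairs $(X,X')$ and $(X',X'')$.

*Part 1.* Theorem 2.4 gives $\mathsf S(\{|x|<R,\ b>m\},0,\tilde b)$. Let $r(t)=b(x_0)+\int_0^ts$. We alternate between two modes, each entered with $r\ge b(x)$. The first mode is the inner one if $b(x_0)<\rho$, and the outer one otherwise.

In the inner mode, apply $v=-E^\top\nabla b/(2\eta)$ until $b(x)=\rho$. By hypothesis, $r-b(x)$ does not decrease.

The outer mode is entered with $b(x)\ge\rho$, so $r-\tilde b(x)\ge\lambda\rho-m=m$ at entry. Apply the causal map supplied by Theorem 2.4, restarted at the entry state, until $b(x)=m$. Then $r\ge m$ throughout this mode, and $r\ge b(x)$ at its end.

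Thus $r\ge0$ until the state leaves the ball, after which we set $v=0$. This bounds $\int|v|^2$ on bounded intervals, so $x$ is uniformly continuous on them while it is in the ball. Since $b(x)$ changes by $\rho-m>0$ between consecutive switches, the switches do not accumulate.

*Part 2.* Let $7\sigma\le\min\{\lambda,\lambda m/4,\eta/4\}$. On $\Omega=\{b>m/4\}\supset X''$, the integrand of (17) is at most $s_{-7\sigma}$. Hence $\mathsf S(\Omega,-7\sigma,(1-\lambda)b)$ holds. Apply Part 2 of Theorem 2.4 to $(X',X'')$, and use $\sigma\le m$. ∎

## IV. $(T_e,\gamma,\delta)$-Similarity without Causality

Definition 1 lets $v$ depend on the future of $w$. To capture this, we append a clock and a chain of integrators to (1):
$$
\dot\tau=1,\qquad\dot q_0=w-q_1,\qquad\dot q_i=q_{i+1}\ \ (1\le i<N),\qquad\dot q_N=0 .\tag{18}
$$
The signal $q_1$ is a polynomial forecast of $w$, encoded in the initial state. The state $q_0$ accumulates the forecast error. Given $T,R,\omega>0$, define the open set of extended states
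$$
\Omega_N=\{0<\tau<T,\ |x|<R,\ |q_0|<\omega\}.
$$

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $F$ be affine in $w$. The following are equivalent.*

- *(a) $\Sigma_2$ is $(T_e,\gamma,\delta)$-similar to $\Sigma_1$ with data $(\mu,\eta,b)$.*
- *(b) For all $0<\varepsilon\le\sigma_0$, $0<T<T_e$ and $R>0$, there is $\omega>0$ with the following property. For every $N\ge1$ and every compact $X\subset\Omega_N$, problem $\mathsf{LMI}(X,\varepsilon,b+\varepsilon,\nu)$ for the system (1), (18) is feasible for all sufficiently small $\nu>0$.*

*Proof.* Assume (b). Fix $x_0$ and $w$, take $\varepsilon,T$ and $R>|x_0|+1$, and let $\omega$ be given by (b). Choose a polynomial $\pi$ with $|\int_0^t(w-\pi)|\le\omega/2$ on $[0,T]$. Take $N>\deg\pi$, and initialize (18) so that $q_0(0)=0$, $q_1=\pi$ and $\tau(0)=\tau_0$, with $\tau_0>0$ small.

The path of $(\tau,q)$ does not depend on $v$. While $t\le T-2\tau_0$ and $|x|\le R-1$, the extended state therefore lies in a fixed compact subset of $\Omega_N$. Apply Part 1 of Theorem 2.4, with $\sigma=\varepsilon$, on compact neighborhoods of this subset. It gives $v$ with $b(x_0)+\varepsilon+\int_0^ts_{4\varepsilon}\ge0$ during that time. Let $\varepsilon,\tau_0\downarrow0$, $T\uparrow T_e$ and $R\to\infty$. Lemma 3.2 gives (a).

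Now assume (a), and fix $\varepsilon,T,R$. By Part 2 of Theorem 2.4, with $\sigma=\varepsilon/8$, it suffices to find $\omega$ such that $\mathsf S(\Omega_N,\varepsilon/2,b+\varepsilon/2)$ holds for every $N$. Put
$$
M=1+\frac{2T}\varepsilon\max_{|x|\le R}|h|^2,\qquad\mathcal K=\left\{(x_0,w):|x_0|\le R,\ \int_0^T|w|^2\le2M\right\}.
$$
Give $\mathcal K$ the metric $|x_0-x_0'|+\max_{t\le T}|\int_0^t(w-w')|$. Convergence in this metric means convergence of $x_0$ and weak convergence of $w$, so $\mathcal K$ is compact.

*Step 1: one driving input serves a neighborhood.* Let $(\bar x_0,\bar w)\in\mathcal K$, extend $\bar w$ by zero, and take $\bar v$ from (a). We claim that for all $(x_0,w)\in\mathcal K$ near $(\bar x_0,\bar w)$, this same $\bar v$ gives
$$
b(x_0)+\frac\varepsilon2+\int_0^ts\ge0\quad\text{whenever }t\le T\text{ and }|x|<R\text{ on }[0,t].\tag{19}
$$
Otherwise, (19) fails at times $t_k$ for a sequence $(x_0^k,w^k)\to(\bar x_0,\bar w)$. Let $\bar T$ be the first time in $[0,T]$ at which the nominal solution $\bar x$ has norm $R+1$, or $T$ if there is none.

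By Lemma 3.1, $x^k\to\bar x$ uniformly on $[0,\bar T]$. Hence $t_k\le\bar T$ for large $k$, and we may assume $t_k\to t$. Then $w^k\mathbf 1_{[0,t_k]}\rightharpoonup\bar w\mathbf 1_{[0,t]}$. Since $Q\succeq0$, weak lower semicontinuity and (2) show that the left side of (19) has lower limit at least $\varepsilon/2$. This is a contradiction.

By the Lebesgue number lemma, there is $\omega>0$ such that, on every closed ball of radius $2\omega$ in $\mathcal K$, a single driving input achieves (19).

*Step 2: the forecast selects a ball.* Fix an extended initial state in $\Omega_N$. Call $(w,t)$ *consistent* if $t\le T$, $\int_0^t|w|^2\le M$, and $|q_0|\le\omega$ on $[0,t]$. By weak compactness, there is a consistent pair $(w^*,t^*)$ with $t^*$ maximal. Set $w^*=0$ after $t^*$. Let $v^*$ be the driving input that serves the ball of radius $2\omega$ about $(x_0,w^*)$.

Let $(w,t)$ be any consistent pair, so that $t\le t^*$. Define $\tilde w=w$ on $[0,t]$ and $\tilde w=w^*$ afterwards. Then $(x_0,\tilde w)\in\mathcal K$. Since $q_1$ does not depend on the input, the primitives of $\tilde w$ and $w^*$ differ by at most $2\omega$. Hence $v^*$ achieves (19) for $w$ up to time $t$.

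*Step 3: a causal map.* Apply $v^*$ until $\int_0^t|w|^2$ reaches $M$ or $t=T$, and zero afterwards. This map is causal, since $v^*$ depends only on the extended initial state.

Suppose the extended state stays in $\Omega_N$. Before the switch, Step 2 gives the required inequality, because $s_{\varepsilon/2}\ge s$. At the switch, the accumulated difference $\int(s_{\varepsilon/2}-s)$ is at least $\varepsilon M/2\ge T\max_{|x|\le R}|h|^2$. Afterwards $s_{\varepsilon/2}\ge-|h|^2$, so the inequality persists. ∎

## V. Examples

### A. The Differential LMI Does Not Imply Similarity

Let
$$
\dot x_1=-x_1+u_1+d_1,\qquad\dot x_2=-2x_2+u_2+d_2+u_d,\qquad y_i=x_i .
$$
Take $W=I/2$, $Y=0$ and $\delta=\mu=4$. The left side of (3) is $\operatorname{diag}(1,2)$. On the right, $WC^\top CW\preceq I/2$ and $BQ^{-1}B^\top\preceq I/2$. Thus (3) holds, and the constant metric has empty cut locus.

However, no data with $b(1,1)=0$ give similarity. Start at $x_0=(1,1)$ and take nonzero constant inputs $w^k\to0$. Inequality (2) forces both $v^k$ and $y_1-y_2$ to tend to zero in $\mathcal L_2[0,T]$. By linearity, $y_1-y_2$ then tends to $e^{-t}-e^{-2t}$, a contradiction.

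The feedback assumption of [1] is conditional on similarity, so it holds vacuously here. The main theorem of [1] therefore needs a further hypothesis. Its proof treats $\operatorname{col}(x_1,x_1)$ as an unforced trajectory of the composite system with zero output error, which it need not be.

Dropping the normalization of $b$ does not repair this. Adding $1$ to $y_2$ leaves (3) unchanged, but then no finite $b$ works for $T_e=\infty$. Indeed, for $w\in\mathcal L_2$, inequality (2) gives $v\in\mathcal L_2$ and $x_1-x_2-1\in\mathcal L_2$, while stability gives $x\in\mathcal L_2$.

### B. Similar Bistable Systems

Let $f_i=x_i-x_i^3+u_i+d_i$, $E_d=1$ and $y_i=x_i$. At $x=0$, $w=0$, $v=0$, the upper-left entry of the left side of (3) is $-2W_{11}<0$. So (3) is infeasible for every choice of constants.

Take $\gamma=\mu=8$, $\eta=1$, any $\delta>0$, and $b=4h^2$, where $h=x_1-x_2$. Since $h\,(x_1^3-x_2^3)\ge0$, completing squares gives
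$$
H_0(x,w,\nabla b)\le(8+2+4-16+1)h^2\le0 .
$$
By (7) and (8), $\varphi=e^{-b/\nu}$ solves (4) on all of $\mathbb R^2$ whenever $0<\varepsilon\le\sigma_0$ and $\nu\le\varepsilon/4$. Hence $\Sigma_2$ is causally $(\infty,8,\delta)$-similar to $\Sigma_1$.

### C. Similarity without a Differentiable Storage Function

Let $\dot x_1=0$, $y_1=1$, $\dot x_2=u_d$ and $y_2=x_2^2$. Take $T_e=\infty$, $\eta=1$ and
$$
b=\tfrac23(1-|x_2|)^2(2+|x_2|).
$$
Use $v=1-x_2^2$ if $x_2(0)\ge0$, and its negative otherwise. Then $\int_0^\infty(|h|^2+v^2)=b(x_0)$, so the similarity is causal.

No $C^1$ function with $0\le V\le b$ satisfies $H_0(x,w,\nabla V)\le0$. Such a function would vanish at $x_2=\pm1$ and satisfy $|\partial V/\partial x_2|\ge2|1-x_2^2|$, contrary to Rolle's theorem. Nevertheless, every problem in Theorem 3.3(b) has a polynomial solution.

## VI. Conclusion and Future Work

For systems affine in the driving input and satisfying Assumption 2.1, causal $(T_e,\gamma,\delta)$-similarity is equivalent to the feasibility of a family of LMIs in one scalar function. For systems affine in all inputs, appending a forecast gives the same kind of equivalence without causality.

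The results have three limitations. Exactness uses the whole family, except in the setting of Theorem 3.5. The guaranteed value of $\nu$ is exponentially small in the inverse tolerance, so we make no claim of numerical efficiency. The conditions are also linear in $\varphi$ only for fixed $\gamma,\delta,\mu,\eta$. Natural next steps are better-conditioned parametrizations of $\varphi$ and driving inputs that enter nonlinearly.
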